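# Sharp stability–fairness bounds for benefit allocation in a truck platoon with heterogeneous and position-dependent savings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far a stable division of the benefit of a single truck platoon must lie from the Shapley value. The saving of a truck may depend on the truck, its position and the platoon size. We assume that every truck can gain from platooning and that no saving decreases when another truck joins. From one assignment problem, we construct a core allocation whose mean relative deviation from the Shapley value is below $\max\{1,2\theta\}$, where $\theta<1$ measures how slowly savings saturate as the platoon grows. A finer bound also uses the ratio $\rho$ of the smallest to the largest peak saving. For every fixed $\theta$ and $\rho$, it is asymptotically the best worst-case guarantee that any core allocation can offer. When the leader saves nothing and each follower has its own position-independent saving, we find in closed form a minimizer over the whole core. We also determine the exact worst case for every number $N\ge3$ of trucks, which is at most $(1-\rho^2)/(\rho N)$. These results strengthen the bound of $1$ that Bai et al. proved for two truck types and a one-parameter family of allocations.

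**Keywords:** Truck platooning; coalitional game; core; Shapley value; worst-case analysis.

## 1 Introduction

Trucks that drive close together use less energy, but they do not gain equally. The leader gains little, and the gain of a follower depends on its powertrain, its load and its place in the convoy. When the trucks belong to different carriers, the joint benefit has to be redistributed. The redistribution should be *stable*, so that no group prefers to leave, and *fair*, so that payoffs reflect contributions. The core and the Shapley value formalize these two requirements, and they can conflict.

Bai et al. (2025) analyzed this conflict for a platoon of electric trucks (ETs) and fuel-powered trucks (FPTs). In their model, the leader saves nothing and a follower saves one of two fixed amounts. They gave a one-parameter family of core allocations and a closed form for the Shapley value. Their Theorem 3 treats the case in which the Shapley value is unstable. It identifies the member of the family with the least mean relative deviation from the Shapley value and proves that this deviation is below $1$. It does not decide whether other core allocations are fairer, or how large the deviation can really be. Savings that vary within a type or along the platoon are listed there as future work.

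Several other studies are related. Bai et al. (2026) consider two-type fleets that exceed the platoon size limit and derive a least-core allocation. Sun and Yin (2019) use a cooperative game to distribute position-dependent savings stably. Chen and Hall (2026) optimize the sequencing of heterogeneous vehicles with a single owner. For general games, Nguyen (2015) studies the core allocation nearest to the Shapley value, and Aguiar et al. (2018) use distance from the Shapley value as an index of unfairness. We are not aware of an earlier sharp worst-case bound on this deviation for platoon games.

We treat a single platoon with arbitrary savings, subject to the conditions that each truck can gain and that no truck is harmed when another joins. The contributions are the following.

- We construct, in $O(N^3)$ operations, a core allocation that places each payoff between two bounds determined by that truck's own savings (Theorem 1).
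- We bound its deviation from the Shapley value in terms of a saturation index $\theta$ and a heterogeneity ratio $\rho$. The deviation is always below $2$, and it is below $1$ if $\theta\le1/2$, which covers all concave saving profiles (Theorem 2).
- We prove that, as $N\to\infty$, no core allocation has a better worst-case guarantee for any fixed $(\theta,\rho)$. The constant $2$ and the threshold $1/2$ are both optimal (Theorem 3).
- For position-independent follower savings and zero leader benefit, we minimize the deviation over the whole core and find its exact worst case (Theorem 4). The minimizer is strictly fairer than the allocation in Theorem 3 of Bai et al. (2025) on every instance covered by that theorem (Corollary 1).

Section 2 sets up the game, and Section 3 constructs stable allocations. Section 4 analyzes the Shapley value. Section 5 contains the main results, Section 6 evaluates them on examples, and Section 7 concludes.

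*Notation:* For a vector $x$ and an index set $\mathcal S$, we write $x(\mathcal S)=\sum_{i\in\mathcal S}x_i$. We set $y^+=\max\{y,0\}$. Inequalities between vectors hold componentwise.

## 2 Problem formulation

### 2.1 Heterogeneous truck platooning

A set $\mathcal N=\{1,\dots,N\}$ of $N\ge2$ trucks travels between two hubs. As in Bai et al. (2025), each truck has its own carrier and all trucks fit into one platoon. Let $a_i(p,s)$, for $1\le p\le s\le N$, be the monetary saving of truck $i$ in position $p$ of a platoon of $s$ trucks. Position $1$ is the leader. The following assumption is in force throughout.

**Assumption 1.** *For every truck $i$, the function $a_i$ is not identically zero, $a_i(1,1)=0$, and*
$$a_i(p,s)\le\min\{a_i(p,s+1),\,a_i(p+1,s+1)\},\qquad 1\le p\le s<N.$$

Thus a truck loses nothing when another joins behind it or ahead of it. Iterating gives
$$0\le a_i(p,s)\le a_i(p',s')\quad\text{whenever } p\le p'\le p+s'-s. \tag{1}$$
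The assumption allows a leader benefit, and it allows middle positions to be better than the last one. Different trucks may rank the positions differently.

Define the best saving at size $s$, the peak saving and the mean best saving by
$$b_i(s)=\max_{1\le p\le s}a_i(p,s),\qquad \epsilon_i=b_i(N),\qquad \mu_i=\frac1N\sum_{s=1}^Nb_i(s). \tag{2}$$
The function $b_i$ is nondecreasing, so $0<\epsilon_i/N\le\mu_i\le\epsilon_i$.

**Definition 1.** *Let $0<\theta<1$ and $0<\rho\le1$. The trucks form a $(\theta,\rho)$-fleet if $\mu_i\ge(1-\theta)\epsilon_i$ and $\epsilon_i\ge\rho\max_j\epsilon_j$ for all $i$.*

**Remark 1.** Every fleet satisfies the first condition with $\theta=1-1/N$. If every truck can reach its peak saving in a platoon of $k+1$ trucks, one may take $\theta=k/N$. If every $b_i$ is concave, then $b_i(s)\ge\epsilon_i(s-1)/(N-1)$, so one may take $\theta=1/2$.

We call the special case
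$$a_i(1,s)=0,\qquad a_i(p,s)=\epsilon_i\quad(p\ge2) \tag{3}$$
the *leader–follower model*. Here $\theta=1/N$. The model of Bai et al. (2025) is (3) with $N_e$ ETs of saving $\epsilon_e$ and $N_f$ FPTs of saving $\epsilon_f>\epsilon_e$.

### 2.2 Coalitional game formulation

A coalition $\mathcal S$ of size $s$ drives as one platoon in its best order. The game $G=(\mathcal N,v)$ is therefore given by $v(\emptyset)=0$ and
$$v(\mathcal S)=\max_\sigma\sum_{i\in\mathcal S}a_i(\sigma(i),s), \tag{4}$$
where $\sigma$ ranges over the bijections from $\mathcal S$ to $\{1,\dots,s\}$.

**Definition 2.** *A vector $x\in\mathbb R^N$ is efficient if $x(\mathcal N)=v(\mathcal N)$. The set $\mathrm{Core}(G)$ consists of the efficient vectors with $x(\mathcal S)\ge v(\mathcal S)$ for all $\mathcal S\subseteq\mathcal N$.*

**Definition 3** (Shapley, 1953). *The Shapley value $\phi_i$ is the expectation of $v(\mathcal S\cup\{i\})-v(\mathcal S)$, where $\mathcal S$ is the set of predecessors of $i$ in a uniformly random order of $\mathcal N$.*

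The vector $\phi$ is efficient, and Lemma 3 below shows that it is positive. Following Bai et al. (2025), we measure unfairness by the mean relative deviation, and we denote its minimum over the core by $\Delta^*(G)$:
$$\Delta_\phi(x)=\frac1N\sum_{i\in\mathcal N}\frac{|x_i-\phi_i|}{\phi_i},\qquad \Delta^*(G)=\min_{x\in\mathrm{Core}(G)}\Delta_\phi(x). \tag{5}$$
We ask two questions:

1. How large can $\Delta^*(G)$ be?
2. Which allocations attain the best guarantee?

## 3 Stable payoff allocation

### 3.1 Superadditivity and position prices

**Lemma 1.** *The game $G$ is superadditive. Moreover, if $i\notin\mathcal S$ and $|\mathcal S|=s-1$, then $v(\mathcal S\cup\{i\})-v(\mathcal S)\ge b_i(s)$.*

**Proof.** Place an optimal platoon of one coalition behind an optimal platoon of a disjoint coalition. By (1), no saving decreases, which gives superadditivity. For the second claim, insert $i$ into an optimal platoon of $\mathcal S$ at a position attaining $b_i(s)$. Again no other saving decreases. ∎

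Hence forming the grand coalition is optimal. Its value is that of an assignment problem. By assignment duality (Schrijver, 2003, Chapter 17), one can compute in $O(N^3)$ operations an optimal order $\sigma^*$ and vectors $u,q\in\mathbb R^N$ with
$$u_i+q_p\ge a_i(p,N)\quad\text{for all }i,p,\qquad u_i+q_{\sigma^*(i)}=a_i(\sigma^*(i),N). \tag{6}$$
Fix any such $\sigma^*,u,q$, and regard $q_p$ as the price of position $p$. Let $q_{(1)}\le\dots\le q_{(N)}$ be the sorted prices, and put
$$Q(s)=\sum_{k\le s}q_{(k)},\qquad \bar q=Q(N)/N.$$
Then $v(\mathcal N)=u(\mathcal N)+Q(N)$.

**Lemma 2.** *For every $i$ and $s$, and every $\mathcal S$ of size $s$,*
$$b_i(s)\le u_i+q_{(s)},\qquad v(\mathcal S)\le u(\mathcal S)+Q(s).$$

**Proof.** Let $\ell_1<\dots<\ell_s$ be $s$ cheapest positions, listed from front to back. Then $p\le\ell_p\le p+N-s$. By (1) and (6),
$$a_i(p,s)\le a_i(\ell_p,N)\le u_i+q_{\ell_p}.$$
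Maximizing over $p$ gives the first claim. Summing along an optimal order of $\mathcal S$ gives the second. ∎

### 3.2 Core-stable payoff allocation

**Theorem 1.** *Let Assumption 1 hold.*

*(i) If $z(\mathcal N)=Q(N)$ and $z(\mathcal S)\ge Q(|\mathcal S|)$ for all $\mathcal S$, then $u+z\in\mathrm{Core}(G)$.*

*(ii) There is $\tau\in[\bar q,q_{(N)}]$ for which the vector*
$$x_i^\circ=\min\{\epsilon_i,\ u_i+\tau\} \tag{7}$$
*is efficient. This vector lies in $\mathrm{Core}(G)$ and satisfies $\mu\le x^\circ\le\epsilon$.*

**Proof.** Part (i) follows directly from Lemma 2. We prove (ii) in three steps.

(S1) *Efficiency.* Put $\zeta_i=\epsilon_i-u_i$. By (6), $\zeta_i\ge q_{\sigma^*(i)}$. The continuous function $\tau\mapsto\sum_i\min\{\zeta_i,\tau\}$ is therefore at least $Q(N)$ at $\tau=q_{(N)}$. It is at most $Q(N)$ at $\tau=\bar q$. Choose $\tau$ between these points so that it equals $Q(N)$, and set $z_i=\min\{\zeta_i,\tau\}$. Then $x^\circ=u+z$ is efficient.

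(S2) *Stability.* By (i), it suffices to show $z(\mathcal S)\ge Q(s)$ when $\mathcal S$ indexes $s<N$ smallest entries of $z$. Let $\mathcal C=\{i:\zeta_i<\tau\}$. One of two cases occurs.

(C1) $\mathcal S\subseteq\mathcal C$. Then $z(\mathcal S)=\zeta(\mathcal S)\ge\sum_{i\in\mathcal S}q_{\sigma^*(i)}\ge Q(s)$.

(C2) $\mathcal C\subseteq\mathcal S$. As in (C1), $z(\mathcal C)\ge Q(|\mathcal C|)$. Hence
$$\tau=\frac{Q(N)-z(\mathcal C)}{N-|\mathcal C|}\le\frac{Q(N)-Q(|\mathcal C|)}{N-|\mathcal C|}\le\frac{Q(N)-Q(s)}{N-s}.$$
The last step compares the mean of the $N-|\mathcal C|$ largest prices with the mean of the $N-s$ largest. It follows that $z(\mathcal S)=Q(N)-(N-s)\tau\ge Q(s)$.

(S3) *Individual bounds.* Clearly $x^\circ\le\epsilon$. Averaging the first inequality of Lemma 2 over $s$ gives $\mu_i\le u_i+\bar q\le u_i+\tau$. Since also $\mu_i\le\epsilon_i$, we get $x_i^\circ\ge\mu_i$. ∎

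Once (6) is solved, $\tau$ is found by sorting the $\zeta_i$. The Shapley value is not needed to compute $x^\circ$.

**Remark 2.** Obtaining stable payoffs from assignment prices is a classical idea (Shapley and Shubik, 1971; Tijs et al., 1984). The vector with entries $u_i+\bar q$ is an envy-free division of positions and money (Alkan et al., 1991). Lower and upper bounds on payoffs are also a familiar theme in fair division (Moulin, 1992; Babaioff and Feige, 2019). What we need from Theorem 1 is that the particular bounds $\mu$ and $\epsilon$ can be met inside the core.

The whole core also has a compact description.

**Proposition 1.** *An efficient $x$ lies in $\mathrm{Core}(G)$ if and only if, for each $s=1,\dots,N-1$, there are $y^s\in\mathbb R^N$ and $\pi^s\in\mathbb R^s$ with*
$$y^s\ge0,\qquad y_i^s+\pi_p^s\ge a_i(p,s)-x_i\ \ \text{for all }i,p,\qquad \sum_iy_i^s+\sum_p\pi_p^s\le0.$$

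**Proof.** The quantity $\max_{|\mathcal S|=s}\{v(\mathcal S)-x(\mathcal S)\}$ is the maximum weight of a matching that fills all $s$ positions, with weights $a_i(p,s)-x_i$. The bipartite matching polytope is integral. By linear programming duality, the maximum is nonpositive exactly when the displayed system is feasible. ∎

Given $\phi$, the minimum in (5) is thus a linear program of polynomial size. If there are $T$ truck types, then $v$ depends only on the type counts, of which there are at most $(N+1)^T$. For fixed $T$, both $\phi$ and a fairest core allocation can therefore be computed in polynomial time.

## 4 Stable and fair benefit allocation

### 4.1 Bounds on the Shapley value

The next lemma ties the Shapley value to the same vector $\mu$ that appears in Theorem 1.

**Lemma 3.** *For all trucks $i$ and $j$, we have $\phi_i\ge\mu_i$ and $\phi_j-\phi_i\le\mu_j$.*

**Proof.** In a random order, the rank of $i$ is uniform on $\{1,\dots,N\}$. Lemma 1 then gives $\phi_i\ge\mu_i$.

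For the second claim, let $i\ne j$ and put $w_k=k!(N-k-1)!/N!$. Grouping the terms of Definition 3 gives the standard identity
$$\phi_j-\phi_i=\sum_{\mathcal S\subseteq\mathcal N\setminus\{i,j\}}(w_{|\mathcal S|}+w_{|\mathcal S|+1})\big[v(\mathcal S\cup\{j\})-v(\mathcal S\cup\{i\})\big],$$
where $w_k+w_{k+1}=\big[(N-1)\binom{N-2}{k}\big]^{-1}$.

Replace $j$ by $i$ in an optimal platoon of $\mathcal S\cup\{j\}$. The other savings are unchanged and the saving of $i$ is nonnegative. So the bracket is at most $b_j(|\mathcal S|+1)$. Since $b_j$ is nondecreasing,
$$\phi_j-\phi_i\le\frac1{N-1}\sum_{s=1}^{N-1}b_j(s)\le\mu_j.\qquad∎$$

Consequently, a truck that receives at least $\mu_j$ falls short of its Shapley value by no more than the *smallest* Shapley value in the fleet. This is the key to the bound in Section 5.

### 4.2 Core stability of the Shapley value

Consider the leader–follower model, labeled so that $\epsilon_1\le\dots\le\epsilon_N$. For nonempty $\mathcal S$,
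$$v(\mathcal S)=\epsilon(\mathcal S)-\min_{i\in\mathcal S}\epsilon_i.$$
Raising $\epsilon_1$ to $\epsilon_2$ changes no coalition value and does not decrease $\epsilon_1/\epsilon_N$. In this model we therefore assume $\epsilon_1=\epsilon_2$ without loss of generality.

**Proposition 2.** *In the leader–follower model, $\mathrm{Core}(G)$ is the set of efficient vectors $x\le\epsilon$, and*
$$\phi_i=\Big(1-\frac1i\Big)\epsilon_i+\sum_{k=i+1}^N\frac{\epsilon_k}{k(k-1)}. \tag{8}$$
*The sequence $\phi_i$ is nondecreasing. The sequence $d_i=\phi_i-\epsilon_i$ is nonincreasing, with $d_1=d_2$ and $d_N=-\epsilon_N/N$. In particular,*
$$\phi\in\mathrm{Core}(G)\iff\sum_{k=3}^N\frac{\epsilon_k}{k(k-1)}\le\frac{\epsilon_2}2. \tag{9}$$

**Proof.** A core vector satisfies $x_i\le v(\mathcal N)-v(\mathcal N\setminus\{i\})=\epsilon_i$. Conversely, let $x\le\epsilon$ be efficient. Then $\epsilon-x$ is nonnegative and sums to $\epsilon_1$, so $x(\mathcal S)\ge\epsilon(\mathcal S)-\epsilon_1\ge v(\mathcal S)$ for nonempty $\mathcal S$.

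If the least index among the predecessors of $i$ is $k$, then $i$ contributes $\max\{\epsilon_i,\epsilon_k\}$. If $i$ has no predecessor, it contributes $0$. The event $k<i$ has probability $1-1/i$. A given $k>i$ occurs exactly when $k$ is first and $i$ is second among $1,\dots,k$, which has probability $1/(k(k-1))$. This proves (8).

From (8) we get $\phi_{i+1}-\phi_i=(1-1/i)(\epsilon_{i+1}-\epsilon_i)$, which gives both monotonicity claims and $d_1=d_2$. The value of $d_N$ is read off from (8). Finally, $\phi\le\epsilon$ is equivalent to $d_2\le0$, which is (9). ∎

For two types with $N_e\ge2$ and $N_f\ge1$, condition (9) reduces to $\epsilon_e/\epsilon_f\ge N_f/N$, the condition in Theorem 2 of Bai et al. (2025). The simplex shape of the core is an instance of the theory of 1-convex games (Driessen, 1985; Dehez, 2021; see also Leng et al., 2021). Formula (8) is analogous to the airport formula of Littlechild and Owen (1973).

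## 5 Trade-off between stability and fairness

### 5.1 A general bound

For $0<\theta<1$, $0<\rho\le1$ and $0<t<1$, define
$$\kappa=\frac\theta{1-\theta},\qquad r=\rho(1-\theta),\qquad g(t)=t\min\{\theta,1-t\},$$
$$F(t)=\min\{\kappa t,\,1-t\}+\frac{(1-t)\,g(t)}{(1-t)r+g(t)}. \tag{10}$$

**Theorem 2.** *For every $(\theta,\rho)$-fleet satisfying Assumption 1, the core allocation $x^\circ$ in (7) has the following properties.*

*(i) For every truck $i$, $\ \phi_i-\min_j\phi_j\le x_i^\circ\le\phi_i/(1-\theta)$.*

*(ii) $\Delta_\phi(x^\circ)\le\max_{1\le h\le N-1}F(h/N)$, where $h$ is an integer.*

*(iii) In particular,*
$$\Delta_\phi(x^\circ)<\begin{cases}1-\dfrac{1-\kappa}N\le1,&\theta\le1/2,\\[2mm]2\theta<2,&\theta>1/2,\end{cases} \tag{11}$$
*and*
$$\Delta_\phi(x^\circ)\le\kappa+\frac{\kappa}{(\sqrt\kappa+\sqrt\rho)^2}. \tag{12}$$

**Proof.** Write $x=x^\circ$ and scale so that $\max_i\epsilon_i=1$.

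(i) By Theorem 1 and Lemma 3, $\phi_i-\phi_j\le\mu_i\le x_i$ for all $j$. Also $x_i\le\epsilon_i\le\mu_i/(1-\theta)\le\phi_i/(1-\theta)$.

(ii) Let $\mathcal H=\{i:x_i>\phi_i\}$ and $\mathcal L=\mathcal N\setminus\mathcal H$. If $\mathcal H$ is empty, efficiency gives $x=\phi$ and there is nothing to prove. Otherwise $h=|\mathcal H|$ lies between $1$ and $N-1$. Put $t=h/N$, and define
$$E=\frac1N\sum_{i\in\mathcal H}(x_i-\phi_i)=\frac1N\sum_{j\in\mathcal L}(\phi_j-x_j),\qquad\lambda=\min_{i\in\mathcal H}\phi_i.$$

(S1) *The transferred amount.* For $i\in\mathcal H$, we have $x_i-\phi_i\le\epsilon_i-\mu_i\le\theta$ and $x_i-\phi_i\le1-\lambda$. For $j\in\mathcal L$, part (i) gives $\phi_j-x_j\le\lambda$. Hence
$$E\le t\theta,\qquad E\le t(1-\lambda),\qquad E\le(1-t)\lambda. \tag{13}$$
Multiply the second inequality by $1-t$ and the third by $t$, and add. This yields $E\le t(1-t)$. Together with the first inequality, it gives $E\le g(t)$.

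(S2) *Overpaid trucks.* By (i), each $i\in\mathcal H$ has relative deviation at most $\kappa$. By (13), $E/\lambda\le1-t$. Therefore
$$\frac1N\sum_{i\in\mathcal H}\frac{x_i-\phi_i}{\phi_i}\le\min\{\kappa t,\,1-t\}.$$

(S3) *The remaining trucks.* For $j\in\mathcal L$, put $\delta_j=\phi_j-x_j\ge0$. Since $x_j\ge\mu_j\ge r$, the relative deviation of $j$ is at most $\delta_j/(r+\delta_j)$. This function of $\delta_j$ is increasing and concave, and the $\delta_j$ have mean $E/(1-t)$. By Jensen's inequality and (S1),
$$\frac1N\sum_{j\in\mathcal L}\frac{\delta_j}{\phi_j}\le\frac{(1-t)E}{(1-t)r+E}\le\frac{(1-t)g(t)}{(1-t)r+g(t)}.$$
Adding (S2) and (S3) gives $\Delta_\phi(x)\le F(t)$.

(iii) The second term of (10) is strictly less than $1-t$, so
$$F(t)<\min\{1-(1-\kappa)t,\ 2(1-t)\}.$$
If $\theta\le1/2$, then $\kappa\le1$, and $t\ge1/N$ gives the first case of (11). If $\theta>1/2$, the first expression in the minimum increases in $t$ and the second decreases. Both equal $2\theta$ at $t=1-\theta$, which gives the second case.

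Finally, $g(t)\le t\theta$ and the Cauchy–Schwarz inequality bound the second term of (10) by
$$\Big(\frac{\rho/\kappa}{t}+\frac1{1-t}\Big)^{-1}\le\big(1+\sqrt{\rho/\kappa}\big)^{-2}.$$
The first term is at most $\kappa$. This proves (12). ∎

By Remark 1, the bound $1$ of Bai et al. (2025) extends to all fleets with concave $b_i$. If savings saturate at a fixed platoon size and $\rho$ is fixed, then (12) shows that the deviation is $O(1/N)$.

### 5.2 Sharpness of the bound

Let $\Gamma_N(\theta,\rho)$ be the supremum of $\Delta^*(G)$ over all $(\theta,\rho)$-fleets of $N$ trucks that satisfy Assumption 1.

**Theorem 3.**

*(i) For every fixed $\theta\in(0,1)$ and $\rho\in(0,1]$,*
$$\lim_{N\to\infty}\Gamma_N(\theta,\rho)=\sup_{0<t<1}F(t).$$

*(ii) If $N\ge3$ and $\theta=k/N$ for an integer $1\le k\le N-2$, then*
$$\lim_{\rho\downarrow0}\Gamma_N(\theta,\rho)\ge1-\frac{1-\kappa}N,$$
*with equality when $k\le N/2$.*

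*Both lower bounds hold already for two truck types, zero leader benefit, and savings that depend only on the type and the position.*

**Proof.** The upper bounds follow from Theorem 2. The limit in (ii) exists because $\Gamma_N$ is bounded and monotone in $\rho$. We prove the lower bounds in four steps.

(S1) *Construction.* Take integers $h\ge1$ and $1\le k<n:=N-h$, and a number $0<c\le\rho$. The fleet has two groups.

- Each of the $h$ trucks in $\mathcal A$ saves $1$ in positions $p>k$ and nothing elsewhere.
- Each of the $n$ trucks in $\mathcal B$ saves $0$ in position $1$, $c$ in positions $2,\dots,N-1$, and $\rho$ in position $N$.

Assumption 1 holds, and
$$\epsilon_{\mathcal A}=1,\qquad\mu_{\mathcal A}=1-\frac kN,\qquad\epsilon_{\mathcal B}=\rho,\qquad\mu_{\mathcal B}=\frac{(N-2)c+\rho}N.$$
Let $\mathcal S\ne\mathcal N$ be nonempty, with $s_A$ trucks from $\mathcal A$, $s_B$ trucks from $\mathcal B$, and $s=s_A+s_B$. Then
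$$v(\mathcal S)=\begin{cases}c(s_B-1),&s_A=0,\\(s-k)^++cs_B,&s_A\ge1,\ s_B<k,\\s_A+c(s_B-1),&s_B\ge k.\end{cases} \tag{14}$$

The first case is immediate. In the second, let a truck of $\mathcal A$ lead, followed by all trucks of $\mathcal B$. Both groups then collect their largest possible totals. In the third, put the trucks of $\mathcal B$ first. An order led by a truck of $\mathcal A$ yields at most $s_A-1+cs_B$, which is no better because $c\le1$.

In the grand coalition, $n>k$ allows $k$ trucks of $\mathcal B$ to go first and another to go last. Thus
$$v(\mathcal N)=h+c(n-1)+(\rho-c). \tag{15}$$

(S2) *Shapley value.* By (14) and (15), a truck of $\mathcal A$ that arrives with rank $s$ contributes $1$ if $s>k$ and $0$ otherwise, apart from two extra terms. It may add $c$ if it is the first truck of $\mathcal A$, an event of probability $1/h$. It adds $\rho-c$ if $s=N$. By this count, symmetry and efficiency,
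$$1-\frac kN\le\phi_{\mathcal A}\le1-\frac kN+\frac\rho h,\qquad\phi_{\mathcal B}=\frac{v(\mathcal N)-h\phi_{\mathcal A}}n. \tag{16}$$

(S3) *Core allocations.* Let $x\in\mathrm{Core}(G)$, and let $\mathcal B'\subset\mathcal B$ have $k$ elements. Then
$$x(\mathcal B\setminus\mathcal B')\le v(\mathcal N)-v(\mathcal A\cup\mathcal B')=c(n-k)+\rho-c.$$
Averaging over $\mathcal B'$ gives $x(\mathcal B)\le nc+n(\rho-c)/(n-k)$. By (15),
$$x(\mathcal A)\ge X:=h-c-\frac{k(\rho-c)}{n-k}.$$
In (5), use $|x_i-\phi_i|\ge x_i-\phi_i$ on $\mathcal A$ and $|x_i-\phi_i|\ge\phi_i-x_i$ on $\mathcal B$. Since $x$ and $\phi$ are both efficient, we obtain
$$\Delta^*(G)\ge\frac{X-h\phi_{\mathcal A}}N\Big(\frac1{\phi_{\mathcal A}}+\frac1{\phi_{\mathcal B}}\Big). \tag{17}$$

(S4) *Choice of parameters.* For (i), fix $t\in(0,1)$ and take
$$h=\lfloor tN\rfloor,\qquad k=\min\{\lfloor\theta N\rfloor,\ n-\lceil\sqrt N\rceil\},\qquad c=\frac{Nr}{N-2}.$$
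For large $N$, these values are admissible in (S1) and give a $(\theta,\rho)$-fleet. Put $f=\max\{t,1-\theta\}$, so that $g(t)=t(1-f)$ and $g(t)/f=\min\{\kappa t,1-t\}$. As $N\to\infty$, we have $X/N\to t$, because $n-k\ge\sqrt N$. By (15) and (16),
$$\phi_{\mathcal A}\to f,\qquad\phi_{\mathcal B}\to r+\frac{g(t)}{1-t}.$$
The right side of (17) therefore tends to $F(t)$. Since $t$ was arbitrary, (i) follows.

For (ii), take $h=1$ and $c=\rho$, which gives a $(k/N,\rho)$-fleet. As $\rho\downarrow0$,
$$X\to1,\qquad\phi_{\mathcal A}\to1-\theta,\qquad\phi_{\mathcal B}\to\frac{\theta}{N-1}.$$
The right side of (17) tends to $(\kappa+N-1)/N$, as claimed. ∎

Note that $F(1-\theta)=\theta+\theta/(1+\rho)$, which tends to $2\theta$ as $\rho\downarrow0$. Hence the bound $2\theta$ in (11) cannot be lowered uniformly in $N$ and $\rho$, and the constant $2$ is optimal. Likewise, a stable allocation with deviation below $1$ is guaranteed for all $N$ and $\rho$ if and only if $\theta\le1/2$.

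### 5.3 Exact solution of the leader–follower model

We use the labeling and the numbers $d_i$ of Proposition 2. Let $m$ be the number of indices with $d_i>0$, and put $D=\sum_{i\le m}d_i$. Define
$$x_i^*=\begin{cases}\epsilon_i,&i\le m,\\[1mm]\phi_i+\min\Big\{-d_i,\ \big(D+\sum_{k>i}d_k\big)^+\Big\},&i>m.\end{cases} \tag{18}$$
This rule lowers the first $m$ payoffs from $\phi_i$ to the largest stable level. It gives the released amount $D$ to trucks $N,N-1,\dots$ in turn, raising each at most to $\epsilon_i$.

**Theorem 4.** *Consider the leader–follower model with $N\ge3$.*

*(i) The vector $x^*$ lies in the core, and $\Delta_\phi(x^*)=\Delta^*(G)$.*

*(ii) Let $0<\rho\le1$ and $e_j=(1-j/N-\rho)^+$. The maximum of $\Delta^*(G)$ over all savings with $\epsilon_1/\epsilon_N\ge\rho$ equals*
$$W_N(\rho)=\max_{2\le j\le N-1}\ \frac{e_j}N\Big(\frac j{j\rho+e_j}+\frac N{N-1}\Big). \tag{19}$$
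*It is attained by a fleet with at most two types.*

*(iii) $W_N(\rho)\le(1-\rho^2)/(\rho N)$, and $NW_N(\rho)\to(1-\rho^2)/\rho$ for fixed $\rho$ as $N\to\infty$.*

**Proof.** If $m=0$, then $x^*=\phi$ lies in the core and $\Delta^*(G)=0$. For (i) and the upper bound in (ii), we may therefore assume $m>0$. Proposition 2 then gives $2\le m\le N-1$.

(i) Since $\sum_id_i=-\epsilon_1$, we have
$$\sum_{i>m}(-d_i)=D+\epsilon_1. \tag{20}$$
Thus all of $D$ is distributed in (18). The vector $x^*$ is efficient and at most $\epsilon$, so it lies in the core.

Let $\ell>m$ be the least index with $x^*_\ell>\phi_\ell$. Then $x_i^*=\phi_i$ for $m<i<\ell$, and $x_i^*=\epsilon_i$ for $i>\ell$. For every efficient $x$,
$$N\Delta_\phi(x)=\sum_i\psi_i(x_i),\qquad\psi_i(y)=\frac{|y-\phi_i|}{\phi_i}-\frac{y-\phi_i}{\phi_\ell}.$$
The function $\psi_i$ decreases to the left of $\phi_i$ and has slope $1/\phi_i-1/\phi_\ell$ to the right. Recall that the $\phi_i$ are nondecreasing. A minimum of $\psi_i$ on $(-\infty,\epsilon_i]$ is therefore attained

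- at $\epsilon_i$, if $i\le m$ or $i>\ell$;
- at $\phi_i$, if $m<i<\ell$;
- at every point of $[\phi_\ell,\epsilon_\ell]$, if $i=\ell$.

So $x^*$ minimizes every term over the core, which proves (i).

(ii) Scale so that $\epsilon_N=1$. Then $-d_i\le1/N$ for all $i$, and (20) gives $0<D\le1-m/N-\rho=e_m$. By Jensen's inequality,
$$\sum_{i\le m}\frac{\phi_i-x_i^*}{\phi_i}=\sum_{i\le m}\frac{d_i}{\epsilon_i+d_i}\le\sum_{i\le m}\frac{d_i}{\rho+d_i}\le\frac{me_m}{m\rho+e_m}. \tag{21}$$

For $i>m$, we have $(1-1/N)\epsilon_i=\mu_i\le\phi_i\le\phi_N=1-1/N$. The numbers $\epsilon_i-x_i^*$, $i>m$, are nonnegative and sum to $\epsilon_1\ge\rho$. Hence
$$\begin{aligned}\sum_{i>m}\frac{x_i^*-\phi_i}{\phi_i}&=\sum_{i>m}\frac{\epsilon_i-\phi_i}{\phi_i}-\sum_{i>m}\frac{\epsilon_i-x_i^*}{\phi_i}\\&\le\frac{N-m}{N-1}-\frac{N\rho}{N-1}=\frac{Ne_m}{N-1}.\end{aligned} \tag{22}$$
Adding (21) and (22) shows that $\Delta^*(G)\le W_N(\rho)$.

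For equality, let $j$ attain the maximum in (19). If $e_j=0$, then $W_N(\rho)=0$ and there is nothing to show. Otherwise take $j$ trucks with saving $\rho$ and $N-j$ trucks with saving $1$. By (8), their Shapley values are $\rho+e_j/j$ and $1-1/N$, respectively. Thus $m=j$ and $D=e_j$, and both (21) and (22) are equalities.

(iii) For $j\ge2$, we have $e_j\le(1-\rho)(1-1/N)$ and $j/(j\rho+e_j)\le1/\rho$. Hence
$$NW_N(\rho)\le\frac{1-\rho}\rho+1-\rho=\frac{1-\rho^2}\rho.$$
Taking $j=\lceil\sqrt N\rceil$ in (19) gives the limit. ∎

Within the leader–follower model, any number of truck types is therefore no worse than two. We now compare with the allocation $x(\xi^*)$ in Theorem 3 of Bai et al. (2025). It pays $\epsilon_e$ to the leading ET and $(1-\xi^*)\epsilon_i$ to each follower $i$, where
$$\xi^*=\frac{\epsilon_e}{(N_e-1)\epsilon_e+N_f\epsilon_f}.$$

**Corollary 1.** *In the two-type leader–follower model, let $N_e\ge2$, $N_f\ge1$ and $\gamma:=N_f\epsilon_f/N-\epsilon_e>0$. Paying $\epsilon_e$ to each ET and $\epsilon_f-\epsilon_e/N_f$ to each FPT minimizes $\Delta_\phi$ over the core, and*
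$$\frac{\Delta_\phi(x(\xi^*))}{\Delta^*(G)}=1+\frac{(N_e-1)\xi^*\epsilon_e}{\gamma}>1.$$
*For fixed $N_e$, $N_f$ and $\epsilon_f$, this ratio tends to infinity as $\gamma\downarrow0$.*

**Proof.** By (8), the Shapley values are $\phi_e=\epsilon_e+\gamma/N_e$ and $\phi_f=(1-1/N)\epsilon_f$. Suppose an efficient vector pays each ET at most $\phi_e$ and each FPT at least $\phi_f$. Its deviation is the total shortfall of the ETs multiplied by $(1/\phi_e+1/\phi_f)/N$.

This applies to $x^*$ and to the stated allocation, which lies in the core by Proposition 2. Both have shortfall $\gamma$. It also applies to $x(\xi^*)$, whose equal FPT payoffs exceed $\phi_f$ by efficiency. Its shortfall is $\gamma+(N_e-1)\xi^*\epsilon_e$. ∎

## 6 Numerical examples

All values below are evaluations of the formulas above.

### 6.1 Comparison in the two-type model

We use the parameters of Bai et al. (2025): $N=15$, $\epsilon_f=0.07$ €/km and $\epsilon_e=0.048$ €/km. The Shapley value is unstable exactly for $N_e\in\{2,3,4\}$.

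**Table 1.** Mean relative deviation from the Shapley value.

| $N_e$ | $\Delta_\phi(x(\xi^*))$ | $\Delta^*(G)$ |
|---|---|---|
| 2 | 0.0339 | 0.0285 |
| 3 | 0.0302 | 0.0187 |
| 4 | 0.0260 | 0.0080 |

By Theorem 4, the value $0.0285$ is also the worst case over all 15-truck leader–follower fleets with savings anywhere between $0.048$ and $0.07$ €/km.

### 6.2 Position-dependent savings

Keep $N=15$ and the same range of peak savings. Allow any profile satisfying Assumption 1 in which each truck can reach its peak in a three-truck platoon. Then $\theta=2/15$ is admissible, and (12) gives $\Delta_\phi(x^\circ)<0.26$.

Slow saturation can push the deviation above $1$ even in a small fleet. In the construction of Theorem 3, take $N=5$, $h=1$, $k=3$ and $c=\rho=0.01$. Then $\phi_{\mathcal A}=0.404$, $\phi_{\mathcal B}=0.1565$ and $X=0.99$. By (17), every core allocation has deviation above $1.03$.

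## 7 Conclusion

For a single platoon in which every truck can gain and no truck is harmed by a newcomer, we constructed a stable allocation whose mean relative deviation from the Shapley value is below $\max\{1,2\theta\}$. Its finer guarantee is asymptotically optimal for every fixed saturation index and heterogeneity ratio. In the leader–follower model, we found a fairest core allocation and the exact worst case for every $N\ge3$.

Three limitations remain. The allocation $x^\circ$ is optimal in the asymptotic worst-case sense and need not be the fairest on a given instance; Proposition 1 finds the fairest one when $\phi$ is available. For general $(\theta,\rho)$, the value of $\Gamma_N$ is determined only in the limit. Finally, fleets that must split into several platoons, as in Bai et al. (2026), are not covered. Extending the bounds to that setting is a natural next step.
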